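# A SHORT PROOF OF THE ERROR BOUND FOR AD-HOC MICROPHONE ARRAY CALIBRATION FROM PARTIAL DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the error bound of Taghizadeh, Asaei, Garner and Bourlard for calibrating a microphone array from noisy local distances. Its existing proof rests on the analysis of the OptSpace algorithm. We first observe that the statement as printed is immediate, because its side condition cannot be met when the first constant is large. We then give an elementary proof in which that constant is arbitrarily small. This stronger form concerns least-squares completion over Euclidean distance matrices, for sufficiently many uniformly placed microphones and a fixed measurement range. It holds at every noise level after a rescaling determined by the noise variance, and without rescaling when the relative variance is at most half the first constant. The proof uses one sign property of the error matrix, a double count and scalar tail bounds.

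***Index Terms*** – Microphone array calibration, Euclidean distance matrix completion, Trilateration, Least squares

## 1. INTRODUCTION

The positions of the microphones in an ad hoc array are often inferred from pairwise distances, of which only the short ones can be measured. Taghizadeh et al. [1] recover the others by least-squares matrix completion with a Euclidean distance matrix (EDM) constraint. Their Theorem 1 bounds the resulting calibration error. This paper is about the proof of that theorem.

In [1] the proof is deferred to a report [2]. We compare with the argument published in the journal version [3], which states a variant with a smaller first term that we do not claim. That argument verifies incoherence, bounds a condition number and estimates two spectral norms. It then invokes the guarantee of Keshavan et al. [4] for OptSpace, which requires an analysis of gradient descent on Grassmann manifolds.

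Other guarantees for local distances come from rigidity theory. Alfakih et al. [5] constructed semidefinite stress matrices for lateration frameworks. Javanmard and Montanari [6] combined stress and rigidity matrices to handle worst-case noise on random geometric graphs. The sign property (4) below appears in their proof, in terms of Gram matrices. Arias-Castro and Vishwanath [7] proved that sequential lateration and stress minimization are stable under small noise, with constants depending on the framework.

On the statistical side, Zhang et al. [8] and Ding and Qi [9] analyzed penalized least squares over EDMs. Slawski et al. [10] showed that a semidefinite constraint can replace a nuclear norm penalty. We follow the familiar scheme of pairing restricted strong convexity with a spectral bound on the noise, as in Negahban and Wainwright [11].

In this paper, we apply the sign property to two explicit vectors and obtain a linear trilateration inequality that needs no smallness assumption. Averaging it over many choices of anchors shows that the error on the measured pairs controls the error on all pairs. This replaces the matrix completion theory. The theorem of [1] is case (a) of our Theorem 1. Cases (b) and (c) make its first constant arbitrarily small for the least-squares solution on large uniform arrays, assuming moderate noise or a rescaling.

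Section 2 fixes the measurement model, and Section 3 describes the estimator and the sign property. The theorem is stated and proved in Section 4. Section 5 examines its hypotheses, and Section 6 concludes.

## 2. DISTANCE MEASUREMENTS

In this section, we recall the model of [1], taking the distribution of the positions from [3].

### 2.1. Missing Distances

The table $T$ is the ball of radius $a$ about the origin of $\mathbb R^\kappa$. The positions $x_1,\dots,x_N$ are independent and uniform on $T$, and form the rows of $X$. We write $d_{ij}=\|x_i-x_j\|$.

Each unordered pair of distinct microphones is *linked* with probability $p$, independently of the other pairs and of the positions. Let $E_t$ be the set of ordered linked pairs with $d_{ij}\le t$. The measured pairs are $E=E_{d_{\max}}$, where $d_{\max}>0$ does not depend on $N$. We put $d=\min(d_{\max},2a)$, so that $E=E_d$.

### 2.2. Noise Model

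The measured distances are

$$\tilde d_{ij}=d_{ij}(1+\varsigma\xi_{ij}).\tag{1}$$

The variables $\xi_{ij}=\xi_{ji}$, $i<j$, are i.i.d. and independent of the positions and links. They have mean zero and variance one. They are also *$\nu$-sub-Gaussian*, meaning that $\mathbb E e^{t\xi}\le e^{\nu^2t^2/2}$ for all real $t$. Gaussian noise has $\nu=1$, and $\nu\ge1$ always.

Let $M=[d_{ij}^2]$ and $\tilde M=[\tilde d_{ij}^2]$. Given the positions, the mean of $\tilde M$ is $\lambda M$, where $\lambda=1+\varsigma^2$. The noise matrix $Z$ equals $\tilde M-\lambda M$ on $E$ and is zero elsewhere.

## 3. GEOMETRY ESTIMATION

In this section, we define the estimator and derive two deterministic properties of its error. The spectral, Frobenius and nuclear norms are denoted by $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 3.1. Euclidean Distance Matrix Completion

With $\Lambda_i=\|x_i\|^2$ and $\mathbf 1$ the all-ones vector,

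$$M=\mathbf 1\Lambda^T+\Lambda\mathbf 1^T-2XX^T,\tag{2}$$

so $M$ has rank at most $\eta=\kappa+2$. The cone $\mathrm{EDM}^N$ consists of the symmetric matrices $D$ with zero diagonal such that $z^TDz\le0$ whenever $\mathbf 1^Tz=0$. The completion cost of [1], with the EDM constraint imposed, gives

$$\hat M\in\arg\min_{D\in\mathcal C}\sum_{(i,j)\in E}(D_{ij}-\tilde M_{ij})^2 .\tag{3}$$

Here $\mathcal C$ may be any closed cone with $M\in\mathcal C\subseteq\mathrm{EDM}^N$. One choice is the squared distance matrices of configurations in $\mathbb R^\kappa$, among which [1] searches. Another is all of $\mathrm{EDM}^N$, which makes (3) a convex program.

Let $L=I-\mathbf 1\mathbf 1^T/N$. The *least-squares output* $\hat X\in\mathbb R^{N\times\kappa}$ is obtained by classical multidimensional scaling (MDS): $\hat X\hat X^T$ is a best approximation of rank at most $\kappa$ to the positive semidefinite matrix $-\frac12L\hat ML$. If $\hat M$ comes from a configuration in $\mathbb R^\kappa$, this returns that configuration up to a rigid motion.

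### 3.2. The Sign Property

Let $D\in\mathrm{EDM}^N$ and $\Delta=D-\lambda M$. Then $\Delta$ is symmetric with zero diagonal, and

$$z^T\Delta z\le0\qquad\text{whenever }\ \mathbf 1^Tz=0\ \text{ and }\ X^Tz=0,\tag{4}$$

because $z^TMz=0$ for such $z$ by (2).

**Lemma 1.** *Every such $\Delta$ has the following properties.*

*(i) $\|\Delta\|_*\le2\sqrt{\kappa+1}\,\|\Delta\|_F$.*

*(ii) Suppose that $x_i$ and $x_j$ are affine combinations of anchors $\{x_k:k\in A\}$, with coefficient vectors of $\ell_1$ norm at most $B$. Then*

$$|\Delta_{ij}|\le6B^2m,\qquad m=\max\{|\Delta_{kl}|:k\in A,\ l\in A\cup\{i,j\}\}.$$

*Proof.* (i) By (4), $\Delta$ has at most $\kappa+1$ positive eigenvalues. Its trace is zero, so $\|\Delta\|_*$ is twice their sum. Apply the Cauchy–Schwarz inequality.

(ii) Let $\alpha,\beta\in\mathbb R^N$ be the coefficient vectors, which are supported on $A$. For either sign, put $w=\alpha\pm\beta$ and apply (4) to $z=e_i\pm e_j-w$. Since $\|w\|_1\le2B$ and $B\ge1$,

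$$\pm2\Delta_{ij}\le2w^T\Delta(e_i\pm e_j)-w^T\Delta w\le(8B+4B^2)m\le12B^2m.\qquad\square$$

## 4. THEORETICAL ANALYSIS

This section states and proves the error bound.

### 4.1. Evaluation Measure

Let $G=LXX^TL=-\frac12LML$. As in [1], the calibration error is

$$\operatorname{dist}(X,\hat X)=\frac1N\big\|G-L\hat X\hat X^TL\big\|_F.\tag{5}$$

Note that $\|G\|_F\le\operatorname{tr}G\le Na^2$.

### 4.2. Theoretical Guarantees

Let $\sigma_\eta(M)$ be the $\eta$-th largest singular value of $M$.

**Theorem 1.** *In the model of Section 2, let $C_1>0$ be arbitrary. There exist $C_2$ and $N_0$, depending only on $C_1$, $\kappa$, $\nu$ and $a/d_{\max}$, such that with probability greater than $1-N^{-3}$,*

$$\operatorname{dist}(X,\hat X)\le C_1\frac{a^2}{p}+C_2\,\varsigma\frac{d_{\max}^2}{\sqrt{pN}}\tag{6}$$

*holds whenever its right-hand side is below $\sigma_\eta(M)/N$, in each of the following cases:*

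*(a) $C_1\ge4$, $N$ and $\varsigma$ are arbitrary, and $\hat X$ is the output of any algorithm. Any $C_2\ge0$ will do.*

*(b) $N\ge N_0$, $\varsigma^2\le C_1/2$, and $\hat X$ is the least-squares output.*

*(c) $N\ge N_0$, $\varsigma$ is arbitrary, and $\hat X$ is the least-squares output divided by $\sqrt{1+\varsigma^2}$.*

The theorem of [1] asserts (6) for some pair of constants, so case (a) already contains it. That case is vacuous, since its side condition never holds. The content lies in (b) and (c). For a planar table, their side condition holds with probability tending to one whenever $C_1<0.077p$, with $p$ and $\varsigma$ fixed (Section 5).

We use two lemmas, proved in Sections 4.3 and 4.4.

**Lemma 2.** *Let $p\ge p_0>0$. There exist $K$ and $N_1$, depending only on $p_0$, $\kappa$ and $a/d$, such that for $N\ge N_1$, with probability at least $1-N^{-4}$,*

$$\|\Delta\|_F^2\le K\sum_{(i,j)\in E}\Delta_{ij}^2\qquad\text{for all }\Delta=D-\lambda M,\ D\in\mathrm{EDM}^N.\tag{7}$$

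**Lemma 3.** *For $N\ge3$, with probability at least $1-N^{-4}-4e^{-N}$,*

$$\|Z\|_2\le52\nu^2d^2(\varsigma+\varsigma^2\log N)\sqrt N.$$

*Proof of Theorem 1.* The entries of $M$ lie in $[0,4a^2]$, so $\sigma_\eta(M)/N\le\|M\|_F/N\le4a^2$. The side condition therefore forces $p>C_1/4$. This settles (a), and lets us assume $p\ge p_0=C_1/4$ in (b) and (c).

For large $N$, the conclusions of both lemmas hold with probability greater than $1-N^{-3}$. By (7), the cost in (3) is coercive on $\mathcal C$, so a minimizer exists. Let $\hat M$ be any minimizer and put $\Delta=\hat M-\lambda M$.

Comparing the costs of $\hat M$ and $\lambda M\in\mathcal C$ gives $\sum_E(\Delta_{ij}-Z_{ij})^2\le\sum_EZ_{ij}^2$. Together with (7) and Lemma 1(i), this yields

$$\frac{\|\Delta\|_F^2}{K}\le\sum_E\Delta_{ij}^2\le2\langle Z,\Delta\rangle\le2\|Z\|_2\|\Delta\|_*\le4\sqrt{\kappa+1}\,\|Z\|_2\|\Delta\|_F.\tag{8}$$

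The matrix $\lambda G$ has rank at most $\kappa$, so it is no closer than $\hat X\hat X^T$ to $-\frac12L\hat ML$. The triangle inequality gives $\|\hat X\hat X^T-\lambda G\|_F\le\|L\Delta L\|_F\le\|\Delta\|_F$. By (8) and Lemma 3, with $C_2=208\sqrt{\kappa+1}\,\nu^2K$,

$$\frac1N\big\|L\hat X\hat X^TL-\lambda G\big\|_F\le C_2d^2\,\frac{\varsigma+\varsigma^2\log N}{\sqrt N}.\tag{9}$$

Choose $N_0$ so that also $C_2d^2\log N/\sqrt N\le\min(1,C_1)\,a^2$ for all $N\ge N_0$.

In case (b), adding $\|\lambda G-G\|_F/N\le\varsigma^2a^2$ to (9) bounds the error by $2\varsigma^2a^2+C_2\varsigma d^2/\sqrt N$. In case (c), dividing (9) by $\lambda$ bounds it by $C_1a^2+C_2\varsigma d^2/\sqrt N$. Both imply (6), since $p\le1$ and $d\le d_{\max}$. $\square$

### 4.3. Missing Distances: Proof of Lemma 2

**Common neighbors.** Put $\rho=d/8$ and fix a grid of cubes of side $\rho/(8\kappa)$. A *cell* is a grid cube contained in $T$. Let $q$ be the fraction of the volume of $T$ in one cell, and put $\theta=qp_0^{\kappa+2}/4$. Consider the following event.

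> For every cell $Q$ and every set $S$ of at most $\kappa+2$ indices, at least $\theta N$ microphones outside $S$ lie in $Q$ and are linked to all of $S$.

Each of these counts is binomial, with mean at least $2\theta N$ once $N\ge2(\kappa+2)$. By the Chernoff and union bounds, the event fails with probability at most $q^{-1}(N+1)^{\kappa+2}e^{-\theta N/4}$. This is below $N^{-4}$ for large $N$. Assume from now on that the event holds.

**Anchors.** Let $t\ge d$, and let $i\ne j$ satisfy $d_{ij}\le3t/2$. The ball of radius $\rho$ about $c=(1-\rho/a)(x_i+x_j)/2$ lies in $T$ and within $d/4$ of the midpoint of $x_i$ and $x_j$. Its points are therefore within $t$ of $x_i$, of $x_j$ and of one another.

Let $u_1,\dots,u_\kappa$ be the coordinate vectors of $\mathbb R^\kappa$. Take grid cubes $Q_0,\dots,Q_\kappa$ containing the points $c,\ c+\frac\rho2u_1,\dots,c+\frac\rho2u_\kappa$. They have diameter $\rho/(8\sqrt\kappa)$, so they lie in the ball and are cells.

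For any $y_r\in Q_r$, the matrix $P$ with columns $y_r-y_0$, $1\le r\le\kappa$, satisfies $\|P-\frac\rho2I\|_F\le\rho/4$. Hence $\|P^{-1}\|_2\le4/\rho$, and every $x\in T$ equals $y_0+P\gamma$ with $\|\gamma\|_1\le8\sqrt\kappa\,a/\rho$. Thus $x$ is an affine combination of $y_0,\dots,y_\kappa$ with coefficients of $\ell_1$ norm at most $B=1+16\sqrt\kappa\,a/\rho$.

**Double counting.** Choose microphones $k_0,\dots,k_\kappa$ in turn, with $k_r$ lying in $Q_r$ and linked to $i,j,k_0,\dots,k_{r-1}$. There are at least $(\theta N)^{\kappa+1}$ ways to do so. In each resulting tuple $(i,j,k_0,\dots,k_\kappa)$, every pair involving an anchor belongs to $E_t$. By Lemma 1(ii),

$$\Delta_{ij}^2\le36B^4\sum_{\substack{(k,l)\in E_t\\ k,\,l\text{ in the tuple}}}\Delta_{kl}^2 .$$

Sum this over all such $(i,j)$ and all their tuples. A given pair $(k,l)$ occurs in at most $(\kappa+3)^2N^{\kappa+1}$ tuples, so the powers of $N$ cancel:

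$$\sum_{d_{ij}\le3t/2}\Delta_{ij}^2\le R\sum_{(k,l)\in E_t}\Delta_{kl}^2,\qquad R=\frac{36B^4(\kappa+3)^2}{\theta^{\kappa+1}}.\tag{10}$$

Let $n\ge1$ be the least integer with $(3/2)^nd\ge2a$. Apply (10) at $t=d,\ \frac32d,\dots,(\frac32)^{n-1}d$. At each step the right-hand sum is part of the preceding left-hand sum, and the last left-hand sum is $\|\Delta\|_F^2$. This gives (7) with $K=R^n$. $\square$

### 4.4. Noise: Proof of Lemma 3

We use the standard net argument. The unit sphere of $\mathbb R^N$ contains a set of at most $9^N$ points $u$ such that $\|H\|_2\le2\max_u|u^THu|$ for every symmetric $H$ [12, Lemmas 5.2 and 5.4].

Suppose that $H$ has zero diagonal and independent $s$-sub-Gaussian entries above it. Then $u^THu$ is $\sqrt2s$-sub-Gaussian, so $\mathbb P(|u^THu|>4s\sqrt N)\le2e^{-4N}$. A union bound gives

$$\mathbb P\big(\|H\|_2>8s\sqrt N\big)\le2e^{-N}.\tag{11}$$

Condition on the positions and links. Put $\tau=12\nu^2\log N$, $h_{ij}=\min(\xi_{ij}^2,\tau)$ and $\mu=\mathbb Eh_{ij}$. Since $\mathbb P(\xi^2>v)\le2e^{-v/(2\nu^2)}$, all $h_{ij}$ equal $\xi_{ij}^2$ with probability at least $1-N^{-4}$. Integrating the same tail gives $0\le1-\mu\le4\nu^2N^{-6}$. When all $h_{ij}=\xi_{ij}^2$,

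$$Z_{ij}=\mathbb 1_{\{(i,j)\in E\}}\,d_{ij}^2\,\big[\,2\varsigma\xi_{ij}+\varsigma^2(h_{ij}-\mu)-\varsigma^2(1-\mu)\,\big].$$

Apply (11) to the first term with $s=2\nu\varsigma d^2$. Apply it to the second with $s=\tau\varsigma^2d^2/2$, which is valid by Hoeffding's lemma because $h_{ij}\in[0,\tau]$. The third term has norm at most $4\nu^2\varsigma^2d^2N^{-5}$. Adding the three bounds proves the lemma. $\square$

## 5. EVALUATION OF THE HYPOTHESES

This section explains, for a planar table, why Theorem 1 is divided into cases. It is not needed for the proof.

### 5.1. The Side Condition

By (2), $M=\Phi J\Phi^T$, where $\Phi$ has rows $(1,x_i^T,\|x_i\|^2)$ and $J$ is a fixed $4\times4$ matrix. The nonzero eigenvalues of $M/N$ are those of $J\Phi^T\Phi/N$.

On the disc, $\mathbb Exx^T=a^2I/4$, $\mathbb E\|x\|^4=a^4/3$, and the odd moments vanish. By the law of large numbers, the eigenvalues tend to $-a^2/2$ (twice) and $(\frac12\pm\frac1{\sqrt3})a^2$. Also, $\|G\|_F/N$ is the Frobenius norm of the sample covariance. Therefore

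$$\frac{\sigma_4(M)}N\to c_*a^2,\quad c_*=\frac1{\sqrt3}-\frac12\approx0.0774,\qquad\frac{\|G\|_F}{N}\to\frac{\sqrt2}{4}a^2 .$$

For fixed $p$ and $\varsigma$, the side condition thus holds with probability tending to one if $C_1<c_*p$, and fails with probability tending to one if $C_1>c_*p$.

### 5.2. The Noise Level

By (9), the error of the unscaled output tends in probability to $\sqrt2\,\varsigma^2a^2/4$. For $p=1$ and $C_1<c_*$, this output violates (6) once $\varsigma^2>2\sqrt2\,C_1$. So the restriction in case (b) is necessary up to a constant factor. It reflects the bias created by squaring the measurements, which case (c) removes.

### 5.3. The Estimator

The proof in [3] enters the long distances as zeros and treats them as corrupted observations, whereas (3) omits them from the cost. No analogue of (b) or (c) holds in general for the zero-filled procedure.

To see this, take $p=1$, $\varsigma=0$ and $d_{\max}\le a/2$. OptSpace returns $USV^T$, with $S$ fitted by least squares for the final $U$ and $V$. This is an orthogonal projection of its input, so its Frobenius norm is at most $Nd_{\max}^2$. After MDS, the error is at least $\|G\|_F/N-d_{\max}^2/2$, which exceeds $0.22a^2$ with probability tending to one.

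For that procedure and such ranges, the statement is therefore false when $C_1<c_*$ and asymptotically vacuous when $C_1>c_*$.

## 6. CONCLUSIONS

We proved the calibration bound of [1] without matrix completion theory. The printed statement follows from $\sigma_\eta(M)\le4a^2N$. For large uniform arrays, the sign property and a double count give the bound with an arbitrarily small first constant, for moderate noise or after rescaling.

The stronger form concerns a minimizer of (3), which can be found by convex programming when $\mathcal C=\mathrm{EDM}^N$. We do not prove that the nonconvex iteration of [1] reaches a minimizer. Our constants are not optimized, and they grow with $a/d_{\max}$ and $1/C_1$.
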